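# Sharp efficiency bounds for the semiparametric Cross Entropy method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semiparametric Cross Entropy method estimates the tail probability $\ell$ of a sum of $d$ jumps by sampling from the product of the marginals of the zero-variance density. It is known to be logarithmically efficient for fixed $d$ and three classes of i.i.d. jumps. We show that for arbitrary independent log-concave jumps its relative second moment is at most $C(1+\ln(1/\ell))$. The constant is absolute, so the bound holds in every dimension and at every threshold, and the logarithm is necessary. If these jumps are identically distributed, drawing the last one from its conditional density gives bounded relative error. For Pareto, lognormal and heavy-tailed Weibull jumps we find the exact asymptotics of the second moment. Of these three, only the Pareto case has bounded relative error.

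## 1. Introduction

We study the simulation of the probability
$$
\ell=\mathbb P(S>\gamma),\qquad S=X_1+\cdots+X_d,
$$
where the jumps $X_1,\dots,X_d$ are independent and $d\ge2$. The semiparametric Cross Entropy (CE) method of Botev, Ridder and Rojas-Nandayapa [5] conditions the jumps on $S>\gamma$ and uses the product of the resulting marginals as an importance sampling density. The same recipe serves for light and for heavy tails.

The main theoretical result of [5], its Proposition 1, is that this estimator is logarithmically efficient as $\gamma\to\infty$. There $d$ is fixed and the jumps are positive and i.i.d. Their law is Pareto, or Weibull with index below one, or light-tailed. The light-tailed proof covers the exponential class $\mathcal L(\theta)$, $\theta>0$, in which $\overline F(x+y)/\overline F(x)\to e^{-\theta y}$. This class excludes normal tails and Weibull tails with index above one. (We quote the arXiv version of [5] throughout, and have not compared it with the journal text.)

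Let $R$ be the second moment of the estimator divided by $\ell^2$. We improve the result of [5] in three ways.

First, for independent jumps with log-concave densities, not necessarily identical, we prove
$$
R\le C\bigl(1+\ln(1/\ell)\bigr)
$$
with an absolute constant $C$. No limit is taken, and the bound does not depend on $d$. For i.i.d. log-concave jumps, the variant proposed in [5, Remark 2] has relative second moment at most $Cd$, and hence bounded relative error.

Second, we compute the asymptotics of $R$, including the constant, for heavy tails with a regularly varying hazard rate. The Pareto case improves to bounded relative error. In the Weibull case $R$ grows like $\ln(1/\ell)$, which corrects Lemma 3 of [5].

Third, we prove logarithmic efficiency whenever $-\ln\overline F$ is regularly varying. This one condition contains all three classes treated in [5]. An example shows that a light tail alone is not enough.

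Products of marginals have also been used to estimate marginal likelihoods [9]. Beh and Morio [3] combine learned marginals with a copula, and bound the effect of coordinates on which the event does not depend. For light Weibull-like sums, Asmussen, Hashorva, Laub and Taimre [1] analyze exponential tilting and conditional Monte Carlo with $d$ fixed. Our light-tailed proof combines tilting with Efron's monotonicity theorem [7]. Cator and Ferrari [6] use these two tools to prove a Gibbs conditioning principle, which describes the limit law of finitely many coordinates. Here we must control a likelihood ratio in all coordinates at once.

Section 2 defines the estimators and Section 3 gives examples. Section 4 states and proves the results, Section 5 concludes, and the Appendix proves the auxiliary lemmas.

## 2. Semiparametric Cross Entropy method

Let $X_i$ have density $f_i$, put $f(\mathbf x)=\prod_i f_i(x_i)$, and assume $\ell>0$. The zero-variance density and its marginals are
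$$
\pi(\mathbf x)=\frac{\mathbb I\{\sum_ix_i>\gamma\}f(\mathbf x)}{\ell},\qquad
\pi_i(x)=\frac{f_i(x)\,\mathbb P(S-X_i>\gamma-x)}{\ell}.
$$
Among product densities, $g=\prod_i\pi_i$ is closest to $\pi$ in cross entropy [5, Lemma 1]. One replication of the estimator is $Z=\mathbb I\{\sum_iY_i>\gamma\}f(\mathbf Y)/g(\mathbf Y)$ with $\mathbf Y\sim g$. Thus
$$
R=\frac{\mathbb EZ^2}{\ell^2}=\int\frac{\pi^2}{\pi_1\cdots\pi_d}.
$$
The estimator has *bounded relative error* if $R=O(1)$ as $\gamma\to\infty$. It is *logarithmically efficient* if $\ln R=o(\ln(1/\ell))$.

The variant in [5, Remark 2] replaces $\pi_d(x_d)$ by $\pi(x_d\mid x_1,\dots,x_{d-1})$. If $\bar\pi$ is the joint density of the first $d-1$ coordinates under $\pi$, its relative second moment is
$$
R'=\int\frac{\bar\pi^2}{\pi_1\cdots\pi_{d-1}}\le R.
$$
The inequality is Cauchy–Schwarz in $x_d$.

For i.i.d. jumps with distribution $F$, let $\overline F_k$ be the tail of a sum of $k$ jumps. Then, as in [5],
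$$
R=\ell^{\,d-2}\;\mathbb E\Bigl[\prod_{i=1}^d\frac1{\overline F_{d-1}(\gamma-X_i)};\ S>\gamma\Bigr].\tag{1}
$$
We write $\Lambda=-\ln\overline F$, denote the hazard rate by $h=f_1/\overline F$, and set
$$
K_d=\Bigl(\frac d{d-1}\Bigr)^{d-1}<e .
$$

## 3. Examples

**Example 1 (Exponential case).** Fix $d$ and let the jumps be standard exponential. Then $\sup\pi_1=\overline F_{d-1}(\gamma)/\ell\sim(d-1)/\gamma$. The slab $A=\{\gamma<\sum_i x_i\le\gamma+1\}$ satisfies $g(A)\le\sup\pi_1$ and $\pi(A)\to1-e^{-1}$. By Cauchy–Schwarz, $R\ge\pi(A)^2/g(A)$. Since $\ln(1/\ell)\sim\gamma$,
$$
\liminf_{\gamma\to\infty}\frac{R}{\ln(1/\ell)}\ge\frac{(1-e^{-1})^2}{d-1}.
$$
So the logarithm in our main bound cannot be replaced by a function of smaller order.

**Example 2 (Pareto, lognormal and Weibull cases).** For fixed $d$, Proposition 2 below gives the following.

| Jumps | Asymptotic value of $R$ |
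|---|---|
| Pareto, $\overline F(x)=x^{-\beta}$ | $K_d\bigl(1+\frac{\beta^2}2\sum_{k\ge1}(k+\beta)^{-2}\bigr)$ |
| Lognormal, $\operatorname{Var}(\ln X_1)=\sigma^2$ | $K_d\ln\gamma/(2\sigma^2)$ |
| Weibull, $\overline F(x)=e^{-x^\alpha}$, $\alpha<1$ | $K_d\,\alpha\gamma^\alpha\int_{1/2}^1\frac{du}{u^{1-\alpha}+(1-u)^{1-\alpha}}$ |

**Example 3 (A light tail for which the method fails).** Let $d=3$ and $x_n=n!$ for $n\ge2$. Take positive jumps whose hazard rate is $1$ on $\bigcup_n[2x_n,3x_n]$ and $2$ elsewhere. Then $\overline F(x)\le e^{-x}$.

Put $\gamma=3x_n$. On $[0,2x_n]$ we have $2y-3x_{n-1}\le\Lambda(y)\le2y$. Therefore
$$
\ell\ge\overline F(3x_n)\ge e^{-5x_n},\qquad
\mathbb P(x_n<X_1\le x_n+1)\ge\tfrac12e^{-2x_n}.
$$
The convolution formula also gives $\overline F_2(2x_n-1)\le e^{-4x_n+o(x_n)}$. Restricting (1) to the cube $(x_n,x_n+1]^3$ yields
$$
R\ge e^{(-5-6+12)x_n+o(x_n)}\ge\ell^{-1/5+o(1)}.
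$$
The estimator is not logarithmically efficient.

## 4. Robustness properties of the estimator

As in the analysis of [5], the marginals $\pi_i$ are taken to be known exactly. Our main result is the first of the following three.

**Proposition 1 (Light tails).** *There is an absolute constant $C$ with the following property. Let $d\ge2$, let $X_1,\dots,X_d$ be independent with log-concave densities on $\mathbb R$, and let $\gamma$ be any threshold with $\ell>0$. Then:*

*(a) $R\le C\bigl(1+\ln(1/\ell)\bigr)$;*

*(b) if the jumps are identically distributed, $R'\le Cd$.*

The other two results are in the setting of [5].

**Assumption 1.** The jumps are i.i.d. and positive, with a density and unbounded support. The number $d\ge2$ is fixed and $\gamma\to\infty$.

**Proposition 2 (Heavy tails).** *Let Assumption 1 hold.*

*(a) If $\overline F(x/2)=O(\overline F(x))$, the estimator has bounded relative error.*

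*(b) Suppose that $F$ is subexponential, that $h$ is regularly varying with index $\alpha-1$ for some $\alpha\in[0,1)$, and that $xh(x)\to\beta\in(0,\infty]$. Then*
$$
R\sim
\begin{cases}
\displaystyle K_d\Bigl(1+\frac{\beta^2}2\sum_{k\ge1}\frac1{(k+\beta)^2}\Bigr),&\beta<\infty,\\[3mm]
\displaystyle K_d\,\gamma h(\gamma)\int_{1/2}^1\frac{du}{u^{1-\alpha}+(1-u)^{1-\alpha}},&\beta=\infty.
\end{cases}
$$

**Proposition 3 (Logarithmic efficiency).** *Let Assumption 1 hold. If $\Lambda$ is regularly varying with any index $\alpha\ge0$, the estimator is logarithmically efficient.*

Pareto tails have index $0$ and Weibull tails have index $\alpha$. For $F\in\mathcal L(\theta)$ we have $\Lambda(x+1)-\Lambda(x)\to\theta$, so $\Lambda(x)\sim\theta x$ and the index is $1$.

We treat heavy tails first, then light tails, and finally Proposition 3.

### 4.1. Heavy-tailed case

In this subsection constants may depend on $F$ and $d$.

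*Proof of Proposition 2(a).* If $S>\gamma$, some $X_j$ exceeds $\gamma/d$. For each $j$, bound the factors with $i\ne j$ in (1) by $1/\overline F(\gamma)$. The remaining factor cancels against $\mathbb P(S>\gamma\mid X_j)=\overline F_{d-1}(\gamma-X_j)$. Since $\ell\le d\,\overline F(\gamma/d)$,
$$
R\le\frac{\ell^{\,d-2}\,d\,\overline F(\gamma/d)}{\overline F(\gamma)^{d-1}}
\le\Bigl(\frac{d\,\overline F(\gamma/d)}{\overline F(\gamma)}\Bigr)^{d-1}.\tag{2}
$$
The right side is bounded by hypothesis. ∎

For part (b) we must show that all but the two largest jumps can be treated as bounded. Define
$$
\Phi(\mathbf x)=(d-2)\Lambda(\gamma)+\sum_{i=1}^d\bigl(\Lambda(x_i)-\Lambda(\gamma-x_i)\bigr),\qquad w=\sum_{i\ge3}x_i,
$$
with $x_3=w=0$ if $d=2$.

**Lemma 1.** *Under the hypotheses of Proposition 2(b) there are $\eta,C>0$ such that, for all large $\gamma$,*
$$
\Phi(\mathbf x)\ge\eta\Lambda(x_3)-C\quad\text{whenever }\ \gamma\ge x_1\ge\dots\ge x_d\ge0\ \text{ and }\ \sum_ix_i\ge\gamma .
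$$

The proof is in the Appendix.

*Proof of Proposition 2(b).* Subexponentiality gives $\overline F_k\sim k\overline F$, and $\overline F(x-y)\sim\overline F(x)$ for fixed $y$. Following [5], split (1) as $R=R_1+R_2$ according to whether or not $\max_iX_i>\gamma$.

By dominated convergence,
$$
A:=\mathbb E\bigl[1/\overline F_{d-1}(\gamma-X_1);\,X_1\le\gamma\bigr]\sim1/\overline F_{d-1}(\gamma).
$$
Hence
$$
R_1=\ell^{\,d-2}\bigl[(A+\overline F(\gamma))^d-A^d\bigr]\sim d\,\ell^{\,d-2}\,\overline F(\gamma)A^{d-1}\to K_d .
$$

For $R_2$ we order the jumps, using exchangeability in the manner of [2]. Put $x_2^*=\max(x_3,\gamma-x_1-w)$ and
$$
Q=\frac{\ell^{\,d-2}\,\overline F(x_1)}{\prod_{i\ne2}\overline F_{d-1}(\gamma-x_i)}
\int_{x_2^*}^{x_1}\frac{f_1(x_2)\,dx_2}{\overline F_{d-1}(\gamma-x_2)},
$$
with $Q=0$ if $x_2^*\ge x_1$. Writing $x_1=u\gamma$, we have
$$
\frac{R_2}{\gamma h(\gamma)}=d!\int_{1/d}^1\frac{h(u\gamma)}{h(\gamma)}
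\int_{x_3\ge\dots\ge x_d}Q\prod_{i\ge3}f_1(x_i)\,dx_i\;du.\tag{3}
$$
The ratio $h(u\gamma)/h(\gamma)$ tends to $u^{\alpha-1}$ uniformly. Since $\overline F_{d-1}\ge\overline F$ and $\ell\le C\overline F(\gamma)$,
$$
Q\prod_{i\ge3}\overline F(x_i)\le Ce^{-\Phi(x_1,x_2^*,x_3,\dots,x_d)}\qquad\text{when }Q>0 .
$$
By Lemma 1, the integrand in (3) is at most $C\prod_{i\ge3}h(x_i)e^{-\eta\Lambda(x_i)/d}$, which is integrable. We may therefore pass to the limit with $u,x_3,\dots,x_d$ fixed.

If $u<1/2$, then $Q=0$ for large $\gamma$. If $1/2<u<1$, then eventually $x_2^*=(1-u)\gamma-w$, and every argument of $\overline F_{d-1}$ is at least $(1-u)\gamma$. So, with $X\sim F$,
$$
Q\sim\frac{d^{\,d-2}}{(d-1)^d}\,D_\gamma(u),\qquad
D_\gamma(u)=\mathbb E\Bigl[\frac{\overline F(x_1)}{\overline F(\gamma-X)}\mathbb I\{X<x_1\}\Bigm|X>x_2^*\Bigr].
$$
The ratio inside the expectation is at most $1+o(1)$. We show below that $D_\gamma(u)$ has a limit $D(u)$ that does not depend on $w$. The ordered integral over $x_3,\dots,x_d$ then contributes $1/(d-2)!$, and
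$$
\frac{R_2}{\gamma h(\gamma)}\to K_d\int_{1/2}^1u^{\alpha-1}D(u)\,du.\tag{4}
$$

*Case $\beta=\infty$.* Given $X>x_2^*$, the variable $E=\Lambda(X)-\Lambda(x_2^*)$ is standard exponential. Fix its value. Since $xh(x)\to\infty$, we have $X-x_2^*=o(\gamma)$. Regular variation then gives $X-x_2^*\sim E/h((1-u)\gamma)\to\infty$. As $x_1-(\gamma-X)=X-x_2^*-w$,
$$
\Lambda(x_1)-\Lambda(\gamma-X)\to E\,\Bigl(\frac u{1-u}\Bigr)^{\alpha-1}.
$$
Thus $D(u)=\bigl[1+(u/(1-u))^{\alpha-1}\bigr]^{-1}$. Now (4) is the stated formula, and $R_1$ is negligible.

*Case $\beta<\infty$.* Here $\alpha=0$ and $\overline F$ is regularly varying with index $-\beta$. The conditional law of $X/\gamma$ tends to a Pareto law on $(1-u,\infty)$, so
$$
D(u)=\int_{1-u}^u\frac{\beta(1-u)^\beta}{v^{\beta+1}}\Bigl(\frac{1-v}u\Bigr)^\beta dv .
$$
Symmetrize in $u,v$ and substitute $s=(1-u)/u$, $t=(1-v)/v$, and then $z=st$. By (4),
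$$
\frac{R_2}{K_d}\to\frac{\beta^2}2\iint_{s,t>0,\ st<1}\frac{(st)^\beta\,ds\,dt}{(1+s)(1+t)}
=\frac{\beta^2}2\int_0^1\frac{z^\beta\ln(1/z)}{1-z}\,dz
=\frac{\beta^2}2\sum_{k\ge1}\frac1{(k+\beta)^2}.
$$
Adding $R_1$ completes the proof. ∎

**Remark 1.** Lemma 3 of [5] asserts that $R_2\to0$ for Weibull jumps, whereas we find that $R_2$ has order $\gamma^\alpha$. The exponent in the Laplace integral of [5] is
$$
\phi(\mathbf u)=d-2+\sum_i\bigl(u_i^\alpha-(1-u_i)^\alpha\bigr).\tag{5}
$$
It vanishes at every point $(u,1-u,0,\dots,0)$. Its minimum is therefore zero, and is not the positive value at $(1/d,\dots,1/d)$ used there for $d>2$.

### 4.2. Light-tailed case

In this subsection and in Section 6.2, $C$ denotes an absolute constant that may change from line to line. Convolutions of log-concave densities are log-concave. We also use two known results.

*Efron's theorem* [7]. Let $Y_1,\dots,Y_m$ be independent with log-concave densities, and let $\varphi$ be nondecreasing in each argument. Then $\mathbb E[\varphi(\mathbf Y)\mid\sum_jY_j=s]$ is nondecreasing in $s$ on the set where the sum has positive density.

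*Standard bounds* [8, Lemmas 5.5 and 5.7, Theorem 5.14]. If $Y$ has a log-concave density $p$ with mean $0$ and variance $\sigma^2$, then
$$
p\le\frac1\sigma,\qquad p(y)\ge\frac1{16\sigma}\ \text{ for }|y|\le\frac\sigma9,\qquad \mathbb P(|Y|>t\sigma)\le e^{1-t}.\tag{6}
$$
By unimodality, (6) implies
$$
p(\tau y)\ge\frac{p(y)}{16}\ \text{ for }0\le\tau\le1,\qquad\text{and hence}\qquad p(y)\le\frac{16}{|y|}.\tag{7}
$$

#### 4.2.1. A bound for log-concave weights

Both parts of Proposition 1 come from one inequality. Let $\rho,p_1,\dots,p_n$ be log-concave densities, $n\ge1$, and put
$$
\kappa=\int\rho^2,\qquad p_0=\rho^2/\kappa,\qquad I=\{0,1,\dots,n\}.
$$
Let $Y_j\sim p_j$ be independent. For $A\subset I$ let $S_A=\sum_{j\in A}Y_j$ have density $p_A$, where $p_\emptyset$ is the unit mass at zero. The subscript $-j$ stands for $I\setminus\{j\}$.

Let $q=\rho*p_1*\dots*p_n$, and let $q_i$ be the same convolution without $p_i$. With $0/0=0$, define
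$$
r=p_I/q,\qquad r_i=p_{-i}/q_i,\qquad r^*=\max(r,r_1,\dots,r_n).
$$

**Lemma 2.** *Suppose that the means of $p_0,\dots,p_n$ add up to $\gamma$. Let $\varpi$ be the density on $\mathbb R^n$ proportional to $\rho(\gamma-\sum_iy_i)\prod_{i\ge1}p_i(y_i)$, with marginals $\varpi_i$. Then*
$$
\int\frac{\varpi^2}{\varpi_1\cdots\varpi_n}\le C\kappa\int_0^\infty r^*(\gamma+t)\,r^*(\gamma-t)\,dt .
$$

Both sides are unchanged by translating the variables and by a common rescaling. We may thus assume that $\gamma=0$, that each $Y_j$ has mean zero, and that the variances $\sigma_j^2$ sum to one. The proof needs some preparation.

**Basic estimates.** Put $c=1/40$. By (6), for every $A\subset I$,
$$
\mathbb P(0\le S_A\le c/2)\ge c/32,\qquad\mathbb P(-c/2\le S_A\le0)\ge c/32.\tag{8}
$$
Apply (7) and (8) to $p_{A'}(t)=\mathbb E\,p_A(t-S_{A'\setminus A})$. This gives
$$
p_A(t)\le Cp_{A'}(t)\qquad\text{for }\emptyset\ne A\subset A',\ |t|\ge c.\tag{9}
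$$

Integrating $\rho(\frac{x+y}2)^2\ge\rho(x)\rho(y)$ over $y$ shows that $\rho\le2\kappa$. Hence $p_0\le2\rho$ and $r^*\le2$. Also $\kappa\le\sup\rho$, so $\sup\rho\le\sup p_0\le1/\sigma_0$.

Let $k\in I$ be an index of largest variance. If $i\notin\{0,k\}$, then $\sigma_i^2\le1/2$. So either $\sigma_0^2\ge1/4$ or $\sum_{j\ne0,i}\sigma_j^2\ge1/4$. For these $i$, (6) gives
$$
q,\,q_i\le2\ \text{ on }\mathbb R,\qquad q,\,q_i\ge1/32\ \text{ on }[-2c,2c].\tag{10}
$$
If $k\ne0$, we still have $q_k(0)\ge p_{-k}(0)/2\ge1/32$.

Define convex functions with values in $(-\infty,\infty]$ by
$$
\psi_0=0,\qquad\psi_i(y)=\ln\frac{q(0)}{q_i(-y)}\quad(i\ge1),
$$
so that $\varpi_i=p_ie^{-\psi_i}$. We use the convention $0\cdot\infty=0$. Every index satisfies $\psi_j(0)\le\ln64$. For $j\ne k$, (10) gives $e^{-\psi_j}\le64$ everywhere and $|\psi_j|\le\ln64$ on $[-2c,2c]$. By convexity, these $\psi_j$ are $L$-Lipschitz on $[-c,c]$, where $L=2\ln(64)/c$. Finally,
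$$
p_{-j}(t)\,e^{\psi_j(-t)}\le Cr^*(t)\qquad\text{for }j\in I,\ |t|\ge c.\tag{11}
$$
For $j\ge1$ the left side equals $q(0)r_j(t)$. For $j=0$, use (9) and $p_I=rq\le2r$.

**Major and minor indices.** Let $B=\{0,k\}\cup\{j:\sigma_j>\epsilon\}$. We call the indices in $B$ *major* and the others *minor*. We fix an absolute $\epsilon>0$ so small that, for minor $j$:

- (M1) $p_j$ is nondecreasing on $(-\infty,-c/2]$ and nonincreasing on $[c/2,\infty)$;
- (M2) $\mathbb Ee^{zY_j}\le1+C\sigma_j^2$ for $|z|\le L$;
- (M3) $\sum_{j\notin B}\mathbb P(|Y_j|\ge c/2)\le c/64$.

Such an $\epsilon$ exists. Property (M1) holds once $p_j(\pm c/2)<p_j(0)$, which follows from (6) and (7) when $\epsilon<c/512$. Property (M2) follows from $e^x\le1+x+x^2e^{|x|}$ and (6) when $L\epsilon\le1/2$. For (M3), note that $e^{1-c/(2\sigma_j)}\le C\epsilon\sigma_j^2$. The size of $B$ is at most $2+\epsilon^{-2}$, an absolute constant.

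Let $\lambda$ be the largest left derivative $\psi_j'(c-)$ over minor $j$, with $\lambda=0$ if there are none. Then $|\lambda|\le L$. The next three lemmas are proved in the Appendix. The first controls the minor coordinates that stay in $[-c,c]$.

**Lemma 3.** *(i) $\sum_{j\in I}\psi_j(0)^+\le C$.*

*(ii) $e^{\lambda t}q(-t)\le C$ for all $t$.*

*(iii) Let $\bar p_j=p_j\mathbb I_{[-c,c]}$. For every nonempty set $M$ of minor indices and every $s\ge0$,*
$$
\Bigl(\mathop{\ast}_{j\in M}\bar p_je^{\psi_j}\Bigr)(s)\le Ce^{\lambda s}\Bigl(\mathop{\ast}_{j\in M}\bar p_j\Bigr)(s).
$$

The other two let us sum over the large coordinates without a factor that depends on $n$. Put $\xi(y)=(y-c/4)^+$. For $a\ne b$ let
$$
V_{ab}(t)=\mathbb E[\xi(Y_a)\mid S_{-b}=t],
$$
with $V_{ab}(t)=0$ if $p_{-b}(t)=0$.

**Lemma 4.** *For $t\ge c$ we have $\sum_{a\in I}\max_{b\ne a}V_{ab}(t)\le Ct$.*

Set $c_j=0$ for major $j$ and $c_j=c$ for minor $j$. For nonempty $N\subset I$, let $\nu_N$ be the convolution of the functions $p_j\mathbb I_{(-\infty,-c_j)}$ over $j\in N$.

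**Lemma 5.** *For nonempty $A\subset I$ and $t\ge c$ we have $\sum_{\emptyset\ne N\subset A}\nu_N(-t)\le Cp_A(-t)$.*

*Proof of Lemma 2.* Let $H=\{\mathbf y\in\mathbb R^I:\sum_jy_j=0\}$, equipped with Lebesgue measure in any $n$ of the coordinates. Then
$$
\int\frac{\varpi^2}{\varpi_1\cdots\varpi_n}=\frac{\kappa}{q(0)^2}\,J,\qquad
J=\int_H\prod_{j\in I}p_j(y_j)e^{\psi_j(y_j)}.
$$
By (10), it suffices to show that $J\le C\int_0^\infty r^*(t)r^*(-t)\,dt$.

For $\mathbf y\in H$ define
$$
P=\{j:y_j>c_j\},\qquad N=\{j:y_j<-c_j\},\qquad M=I\setminus(P\cup N).
$$
Outside a null set, $M$ contains only minor indices. Put $s=\sum_{j\in M}y_j$ and $t=-\sum_{j\in N}y_j$. The statement of the lemma is invariant under reflection of all the densities, so we need only treat the part of $H$ where $s\ge0$. There
$$
s+\sum_{a\in P}y_a=t.
$$
Fix $P$, $N$ and the coordinates they index, and integrate over the coordinates in $M$. By Lemma 3(iii), we may replace $\exp\sum_{j\in M}\psi_j(y_j)$ by $Ce^{\lambda s}$ in the integrand.

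*The region $t\le c$.* Here $P\cup N\subset B$, $s\le c$, and all $|y_j|\le c$. The new integrand is at most $Ce^{\psi_k(y_k)}\prod_jp_j(y_j)$. Its integral over $H$ is
$$
C\int p_k(y)\,e^{\psi_k(y)}p_{-k}(-y)\,dy .
$$
This is at most $2Cq(0)$ if $k\ne0$, and equals $Cp_I(0)$ if $k=0$. So the region contributes at most an absolute constant. That is enough, because $r\ge1/32$ on $[-c,c]$.

*The region $t>c$.* For $b\in N$ and $a\in P$, convexity gives
$$
\psi_b(y_b)\le\frac{|y_b|}t\psi_b(-t)+\psi_b(0)^+,\qquad
\psi_a(y_a)\le\frac{y_a}t\psi_a(t)+\psi_a(0)^+ .
$$
The weights $|y_b|/t$ sum to one. So do the weights $y_a/t$ together with $s/t$. By Lemma 3(i) and Jensen's inequality, $\exp\bigl(\lambda s+\sum_{j\in P\cup N}\psi_j(y_j)\bigr)$ is at most
$$
Ce^{\psi_b(-t)}\Bigl[e^{\lambda t}+\sum_{a\in B\setminus N}e^{\psi_a(t)}
+\sum_{a\notin B\cup N}\frac{y_a\mathbb I\{y_a>c\}}t\,e^{\psi_a(t)}\Bigr],\tag{12}
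$$
where now $b=b(N,t)$ maximizes $\psi_b(-t)$ over $N$.

The bound (12) does not involve $P$. We fix $N$ and $t$, and integrate (12) against $\prod_jp_j$. The coordinates in $N$ give the factor $\nu_N(-t)$. For the coordinates in $N^c=I\setminus N$ we keep only the constraint that they sum to $t$.

The first two terms in the bracket then acquire the factor $p_{N^c}(t)$, which is at most $Cp_{-b}(t)$ by (9). For the third term, let $a$ be minor, $y>c$ and $0\le z\le c/2$. Then $\xi(y-z)\ge y/4$, and $p_a(y-z)\ge p_a(y)$ by (M1). With (8) this gives
$$
y\,\mathbb I\{y>c\}\,p_a(y)\le C\bigl((\xi p_a)*p_{N\setminus\{b\}}\bigr)(y).
$$
Convolving with $p_{N^c\setminus\{a\}}$ shows that the integral of $y_a\mathbb I\{y_a>c\}$ is at most $CV_{ab}(t)\,p_{-b}(t)$.

Put $v_a(t)=1$ for major $a$, and $v_a(t)=t^{-1}\max_{b'\ne a}V_{ab'}(t)$ for minor $a$. By (11), $p_{-b}(t)e^{\psi_b(-t)}\le Cr^*(t)$. So the region contributes at most
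$$
C\int_c^\infty r^*(t)\sum_{N\ne\emptyset}\nu_N(-t)\Bigl[e^{\lambda t}+\sum_{a\notin N}v_a(t)e^{\psi_a(t)}\Bigr]dt .
$$
Interchange the sums and apply Lemma 5 with $A=I$ and with $A=I\setminus\{a\}$. The last display is at most
$$
C\int_c^\infty r^*(t)\Bigl[p_I(-t)e^{\lambda t}+\sum_{a\in I}v_a(t)\,p_{-a}(-t)e^{\psi_a(t)}\Bigr]dt .
$$
The first term in the bracket is at most $Cr(-t)$ by Lemma 3(ii). The sum is at most $Cr^*(-t)$, by (11) and because $\sum_av_a(t)\le C$ by Lemma 4. ∎

#### 4.2.2. Proof of Proposition 1

*Choice of tilt.* For $\theta>0$ let $p_i(x)\propto e^{\theta x}f_i(x)$. We apply Lemma 2 in two ways:

- for part (a), with $n=d$ and $\rho(x)=\theta e^{\theta x}\mathbb I\{x<0\}$, so that $\varpi=\pi$;
- for part (b), with $n=d-1$ and $\rho(x)\propto e^{\theta x}\overline F(x)$, so that $\varpi=\bar\pi$.

Let $\theta^*\in(0,\infty]$ be the supremum of the $\theta$ for which all the $p_i$ exist. The sum of the means of $p_0,\dots,p_n$ is continuous on $(0,\theta^*)$, and each mean is increasing. The sum tends to $-\infty$ as $\theta\downarrow0$.

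If $\theta^*=\infty$, the sum tends to the right endpoint of the support of $S$, which exceeds $\gamma$. If $\theta^*<\infty$, some $e^{\theta^*x}f_i(x)$ is not integrable, because integrable log-concave functions have exponential tails. The mean of that $p_i$ then tends to infinity. In both cases there is a $\theta$ for which the means add up to $\gamma$, and we fix it.

Let $U\sim\rho$ be independent of the $Y_i$, and put $T=U+Y_1+\dots+Y_n$. Then
$$
r(s)=\kappa^{-1}\mathbb E[\rho(U)\mid T=s],\qquad r_i(s)=\kappa^{-1}\mathbb E[\rho(U)\mid T-Y_i=s].\tag{13}
$$

*Part (a).* We first show that $r^*\le Cr$ on $(-\infty,\gamma]$, working in the normalization of Section 4.2.1. Since $\rho$ increases on its support, Efron's theorem shows that $r_i$ is nondecreasing on $\{q_i>0\}$. This set contains $(-\infty,0]$. For $s\le0$, a second use of Efron's theorem gives
$$
r(s)=\mathbb E[r_i(s-Y_i)\mid T=s]\ge r_i(s)\,\mathbb P(Y_i\le0\mid T=s)\ge r_i(s)\,\mathbb P(Y_i\le0\mid T=0).
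$$
Write $\sigma_{-i}^2=1-\sigma_i^2$. Using $q_i\ge p_{-i}/2$, $q(0)\le2$ and (6),
$$
\mathbb P(Y_i\le0\mid T=0)\ge\frac14\int_{-\infty}^0p_i(y)\,p_{-i}(-y)\,dy\ge\frac{\min(\sigma_i,\sigma_{-i})}{C\sigma_i\sigma_{-i}}\ge\frac1C .
$$
This proves the claim.

Return to the original units, in which $\kappa=\theta/2$. Since $r^*\le2$ everywhere, Lemma 2 gives $R\le C\theta\int_{-\infty}^\gamma r(z)\,dz$. Let $f_S$ and $\overline F_S$ be the density and the tail of $S$. Computing the two convolutions in $r=p_I/q$ gives
$$
r(z)=\frac2{\overline F_S(z)}\int_z^\infty e^{-\theta(x-z)}f_S(x)\,dx .
$$
For $z\le\min(x,\gamma)$ we have $\overline F_S(z)\ge\overline F_S(\min(x,\gamma))$. Integrating over $z$ first,
$$
\theta\int_{-\infty}^\gamma r(z)\,dz\le2\int\frac{f_S(x)\,dx}{\overline F_S(\min(x,\gamma))}=2\bigl(\ln(1/\ell)+1\bigr).
$$

*Part (b).* If $d=2$, then $R'=1$. Let $d\ge3$. All the $r_i$ coincide, so Lemma 2 and $2xy\le x^2+y^2$ give
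$$
R'\le C\kappa\int_{\mathbb R}(r^2+r_1^2).
$$
We can write $U=Y_d+W$, where $Y_d\sim p_1$ and $W$ is independent with density $\theta e^{\theta x}\mathbb I\{x<0\}$. By exchangeability of $Y_1,\dots,Y_d$,
$$
m(s):=\mathbb E[U\mid T=s]=\frac sd+\Bigl(1-\frac1d\Bigr)\mathbb E[W\mid T=s].
$$
Efron's theorem therefore gives $m(s')-m(s)\ge(s'-s)/d$ for $s'\ge s$.

The conditional density of $U$ given $T=s$ is log-concave with mean $m(s)$. The density $\rho$ is log-concave with mean $\mathbb EU$. Put $\Delta(s)=|m(s)-\mathbb EU|$. By (7), at each point at least one of these two densities is at most $32/\Delta(s)$. The integral of their product is thus at most $64/\Delta(s)$, and (13) gives
$$
r(s)\le\frac{64}{\kappa\,\Delta(s)}.
$$
It follows that $\{s:r(s)>z\}$ has length at most $128d/(\kappa z)$. Since $r\le2$,
$$
\int r^2\le\int_0^22z\,\frac{128d}{\kappa z}\,dz=\frac{512d}\kappa .
$$
The same argument with one jump fewer bounds $\int r_1^2$. Hence $R'\le Cd$. ∎

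### 4.3. Logarithmic efficiency

*Proof of Proposition 3.* If $\alpha=0$, then (2) gives $\ln R=o(\Lambda(\gamma))$. Since $\ln(1/\ell)\ge\Lambda(\gamma/d)-\ln d\sim\Lambda(\gamma)$, the claim follows.

Let $\alpha>0$ and put $b_k=\min(1,k^{1-\alpha})$. The convergence $\Lambda(u\gamma)/\Lambda(\gamma)\to u^\alpha$ is uniform on $[0,1]$. So, uniformly in $u\in[0,1]$,
$$
\overline F_k(u\gamma)\ge\max\bigl(\overline F(u\gamma),\,\overline F(u\gamma/k)^k\bigr)=e^{-(b_ku^\alpha+o(1))\Lambda(\gamma)}.\tag{14}
$$

Put $U_i=\min(X_i/\gamma,1)$ and $\mathcal D=\{\mathbf u\in[0,1]^d:\sum_iu_i\ge1\}$. If $S>\gamma$, then $\mathbf U\in\mathcal D$. A cube with lower corner $\mathbf u$ contains $\mathbf U$ with probability at most $\prod_i\overline F(u_i\gamma)$. Cover $\mathcal D$ by finitely many small cubes and let their size tend to zero. For every continuous $\chi$ this gives
$$
\limsup_{\gamma\to\infty}\frac{\ln\mathbb E\bigl[e^{\Lambda(\gamma)\chi(\mathbf U)};\,S>\gamma\bigr]}{\Lambda(\gamma)}
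\le\max_{\mathcal D}\Bigl(\chi(\mathbf u)-\sum_iu_i^\alpha\Bigr).
$$
Taking $\chi=0$ shows that $\ell\le e^{-(b_d+o(1))\Lambda(\gamma)}$. Taking $\chi=b_{d-1}\sum_i(1-u_i)^\alpha$ and using (1) and (14),
$$
\limsup_{\gamma\to\infty}\frac{\ln R}{\Lambda(\gamma)}\le-\min_{\mathcal D}\Bigl[(d-2)b_d+\sum_i\bigl(u_i^\alpha-b_{d-1}(1-u_i)^\alpha\bigr)\Bigr].
$$

It remains to show that the bracket is nonnegative. It increases in each $u_i$, so we may assume $\sum_iu_i=1$. For $\alpha<1$ it is the function $\phi$ of (5), which is nonnegative by Lemma 6 below. For $\alpha\ge1$ we use Popoviciu's inequality [10]: for convex $v$ and $\bar u=\frac1d\sum_iu_i$,
$$
\sum_iv(u_i)+d(d-2)\,v(\bar u)\ge(d-1)\sum_iv\Bigl(\frac{d\bar u-u_i}{d-1}\Bigr).
$$
With $v(u)=u^\alpha$ and $\bar u=1/d$, this is the required inequality. Thus $\ln R=o(\Lambda(\gamma))=o(\ln(1/\ell))$. ∎

## 5. Conclusions

For independent log-concave jumps, the semiparametric CE estimator reaches relative error $\delta$ with $O\bigl(\delta^{-2}(1+\ln(1/\ell))\bigr)$ replications, whatever the number of jumps. In the i.i.d. case, one conditional draw makes the number of replications bounded in $\gamma$. For the heavy tails considered here, configurations with two large jumps contribute at leading order to the second moment, although they are negligible for $\ell$ itself.

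The absolute constant produced by our proof is very large, and we do not claim that the factor $d$ in Proposition 1(b) is optimal. All results concern the exact marginals. The effect of estimating them from a Markov chain sample, which was left open in [5], is not addressed here.

## 6. Appendix

### 6.1. Proofs for Section 4.1

**Lemma 6.** *Let $0<\alpha<1$, and let $\mathbf u\in[0,1]^d$ satisfy $\sum_iu_i\ge1$. Then the function in (5) satisfies $\phi(\mathbf u)\ge0$. The inequality is strict if at least three coordinates are positive.*

*Proof.* Write $\phi=\sum_iG(u_i)-2$ with $G(u)=1+u^\alpha-(1-u)^\alpha$. The function $G$ is increasing on $[0,1]$ and strictly concave on $[0,1/2]$. It satisfies $G(0)=0$ and $G(1-u)=2-G(u)$. By scaling $\mathbf u$ down and reordering, we may assume that $\sum_iu_i=1$ and that $u_1$ is largest.

If $u_1\ge1/2$, then $\phi=\sum_{i\ge2}G(u_i)-G(\sum_{i\ge2}u_i)$, and both claims follow from strict concavity. If $u_1<1/2$, then $\phi=\sum_i(G(u_i)-2u_i)>0$, because $G(1/2)=1$. ∎

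*Proof of Lemma 1.* We have $\gamma-x_1\le x_2+w$ and $\gamma-x_2\le x_1+w$. Also $\Lambda(\gamma-x_i)\le\Lambda(\gamma)$ for $i\ge3$. Therefore
$$
\Phi(\mathbf x)\ge\sum_{i\ge3}\Lambda(x_i)-\sum_{j=1,2}\bigl(\Lambda(x_j+w)-\Lambda(x_j)\bigr).\tag{15}
$$
Let $h^*(x)=\sup_{y\ge x}h(y)$. Standard facts on regular variation [4, Section 1.5] give $h^*\sim h$ and $xh(x)/\Lambda(x)\to\alpha$. They also show that $\Lambda$ is regularly varying with index $\alpha$.

Choose $\alpha'>\alpha$ and $\varepsilon>0$ with $(1+\varepsilon)\alpha'<1$, taking $\varepsilon=1$ if $\alpha=0$. Choose $x_0$ such that $xh^*(x)\le\alpha'\Lambda(x)$ for $x\ge x_0$. There are three cases.

*Case 1: $x_3\le x_0$.* Then $w\le dx_0$. The increments in (15) are bounded, because $\Lambda$ is continuous and $h\to0$. So $\Phi\ge-C$, which suffices.

*Case 2: $x_3>x_0$ and $h^*(x_1)\le\varepsilon h^*(x_3)$.* The increments in (15) add up to at most $(1+\varepsilon)wh^*(x_3)$. For $i\ge3$ we have $x_ih^*(x_3)\le\alpha'\Lambda(x_i)+x_0h^*(x_0)$. Hence
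$$
\Phi\ge\bigl(1-(1+\varepsilon)\alpha'\bigr)\Lambda(x_3)-C .
$$

*Case 3: $x_3>x_0$ and $h^*(x_1)>\varepsilon h^*(x_3)$.* This is impossible when $\alpha=0$, so $\alpha>0$. Since $x_1\ge\gamma/d$ and $h^*$ is monotone and regularly varying with negative index, there is $\delta>0$ such that $x_3\ge\delta\gamma$ for large $\gamma$. Now $\Phi(\gamma\mathbf u)/\Lambda(\gamma)\to\phi(\mathbf u)$ uniformly on $[0,1]^d$. By Lemma 6 and compactness, $\phi$ has a positive minimum on the set where $\sum_iu_i\ge1$ and $u_1,u_2,u_3\ge\delta$. Hence $\Phi\ge\eta\Lambda(\gamma)\ge\eta\Lambda(x_3)$ for some $\eta>0$ and all large $\gamma$. ∎

### 6.2. Proofs for Section 4.2

*Proof of Lemma 3.* Let $j$ be minor. Since $p_je^{-\psi_j}$ is a density,
$$
\mathbb Ee^{-\psi_j(Y_j)}=1.\tag{16}
$$

(i) Let $z$ be a subgradient of $\psi_j$ at $0$, so $|z|\le L$. By (16) and (M2),
$$
1\le e^{-\psi_j(0)}\,\mathbb Ee^{-zY_j}\le e^{-\psi_j(0)}(1+C\sigma_j^2).
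$$
Thus $\psi_j(0)\le C\sigma_j^2$. The major indices contribute at most $|B|\ln64$.

(ii) If there are no minor indices, this follows from (10). Otherwise let $j$ attain the maximum that defines $\lambda$. The tangent at $c$ gives $\psi_j(y)\ge\lambda y-C$, that is, $q_j(-y)\le Ce^{-\lambda y}$ for all $y$. By (M2),
$$
q(-t)=\mathbb E\,q_j(-t-Y_j)\le Ce^{-\lambda t}.
$$

(iii) The function $e^{-\psi_j}$ is bounded on $\mathbb R$ and Lipschitz on $[-c,c]$. So $|e^{-\psi_j(y)}-e^{-\psi_j(0)}|\le C|y|$ for all $y$. With (16) and $|\psi_j(0)|\le\ln64$, this gives $|\psi_j(0)|\le C\sigma_j$. Hence $|\psi_j(y)|\le C(\sigma_j+|y|)$ on $[-c,c]$. It follows that for all $y$
$$
e^{\psi_j(y)-\lambda y}\,\mathbb I\{|y|\le c\}+e^{-\psi_j(y)}\le2-\lambda y+C(\sigma_j^2+y^2).
$$
For $|y|\le c$ this is Taylor's formula, in which the terms linear in $\psi_j$ cancel. For $|y|>c$ the left side is at most $64$, so it is enough to take $C$ large. Taking expectations and using (16),
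$$
\mathbb E\bigl[e^{\psi_j(Y_j)-\lambda Y_j};\,|Y_j|\le c\bigr]\le1+C\sigma_j^2.\tag{17}
$$

Let $\mathcal E=\{|Y_j|\le c\text{ for all }j\in M\}$ and $\Psi=\exp\sum_{j\in M}(\psi_j(Y_j)-\lambda Y_j)$. Given $\mathcal E$, the $Y_j$ are independent and log-concave. On $\mathcal E$, the choice of $\lambda$ makes $\Psi$ nonincreasing in each of them. For $s\ge0$, Efron's theorem gives
$$
\mathbb E[\Psi\mid\mathcal E,S_M=s]\le\mathbb E[\Psi\mid\mathcal E,S_M\le0]\le\frac{\mathbb E[\Psi;\mathcal E]}{\mathbb P(\mathcal E,\,S_M\le0)}.
$$
The numerator is at most $e^C$ by (17). The denominator is at least $c/64$ by (8) and (M3). This proves (iii). ∎

*Proof of Lemma 4.* The function $\xi(y)-y$ is nonincreasing, and $\xi(y)\le y^2/c$. Let $A\ne\emptyset$, and let $s\ge0$ satisfy $p_A(s)>0$. Efron's theorem and (8) give
$$
\sum_{a\in A}\mathbb E[\xi(Y_a)\mid S_A=s]\le s+\mathbb E\Bigl[\sum_{a\in A}\xi(Y_a)-S_A\Bigm|S_A\le0\Bigr]\le s+C.\tag{18}
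$$
In particular, $\sum_{a\ne b}V_{ab}(t)\le Ct$ for each fixed $b$.

Suppose first that $p_I(3t)=0$. The right endpoints $\omega_a>0$ of the supports of the $Y_a$ then sum to at most $3t$. Since $V_{ab}\le\omega_a$, the lemma follows.

Otherwise put $m_a=\mathbb E[\xi(Y_a)\mid S_I=3t]$. By (18), $\sum_am_a\le Ct$. So the set $\mathcal B=\{b:m_b>t/2\}$ has at most $C$ elements. For $b\notin\mathcal B$, Markov's inequality gives
$$
\mathbb P(S_{-b}<t\mid S_I=3t)=\mathbb P(Y_b>2t\mid S_I=3t)\le\frac{m_b}{\xi(2t)}\le\frac12 .
$$
By Efron's theorem, $V_{ab}$ is nondecreasing on $\{p_{-b}>0\}$. Hence, for $b\notin\mathcal B$ and $a\ne b$,
$$
m_a=\mathbb E[V_{ab}(S_{-b})\mid S_I=3t]\ge\tfrac12V_{ab}(t).
$$
Consequently
$$
\sum_a\max_{b\ne a}V_{ab}(t)\le2\sum_am_a+\sum_{b\in\mathcal B}\sum_{a\ne b}V_{ab}(t)\le Ct.\qquad∎
$$

*Proof of Lemma 5.* There are at most $2^{|B|}$ possibilities for $D=N\cap B$. It therefore suffices to fix $D$ and sum over the nonempty $N\subset A$ with $N\cap B=D$. Put $\mu_j=p_j$ for $j\in D$. For minor $j$ put
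$$
\mu_j(y)=p_j(\min(y,-c))\,\mathbb I\{y\le-c/2\}.
$$
By (M1), $\mu_j\le p_j\mathbb I_{(-\infty,-c/2]}$ for minor $j$. Let $\mu_N$ be the convolution of the $\mu_j$ over $j\in N$. We claim that
$$
\nu_N(-t)\le C\mu_N(-t+z)\qquad\text{for }0\le z\le c/2.\tag{19}
$$

We may assume $\nu_N(-t)>0$, which forces $|N|\le|B|+t/c$. Let $\tau=1-z/t\in[1/2,1]$. The dilation $\mathbf y\mapsto\tau\mathbf y$ maps $\{\sum_{j\in N}y_j=-t\}$ onto $\{\sum_{j\in N}y_j=-t+z\}$. Its Jacobian is
$$
\tau^{|N|-1}\ge e^{-c|N|/t}\ge e^{-|B|-1}.
$$
For minor $j$ and $y_j<-c$, (M1) gives $\mu_j(\tau y_j)\ge p_j(y_j)$. For $j\in D$, (7) gives $\mu_j(\tau y_j)\ge p_j(y_j)/16$. This proves (19).

Now expand $p_j=\mu_j+(p_j-\mu_j)$ for each minor $j\in A$. We obtain
$$
p_A\ge\sum_{\emptyset\ne N\subset A,\ N\cap B=D}\mu_N*\zeta_N .
$$
Here $\zeta_N$ is the convolution over $j\in A\setminus N$ of $p_j-\mu_j$ for minor $j$ and of $p_j$ for major $j$. As a measure, $\zeta_N$ is dominated by the law of $S_{A\setminus N}$. By (M3) its total mass is at least $1-c/64$. So (8) gives $\zeta_N([-c/2,0])\ge c/64$. Together with (19), this shows that $\nu_N(-t)\le C(\mu_N*\zeta_N)(-t)$. Summing over $N$ completes the proof. ∎
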